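\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\pp}{\mathbf{P}}
\newcommand{\Sp}{\mathcal{S}^+}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pimax}{\pi_{\mathrm{align\&}\ell}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{\bf Contractive Control of Infinite-Horizon Restless Bandits:\\ Achieving a Lipschitz Bias under Reachability Alone}
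\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the average-reward restless $N$-armed bandit through its deterministic control problem. Yan (2024) showed that if an optimal stationary state is reachable, then the ``align and steer'' rule has a continuous bias function and hence an $o(1)$ optimality gap. Whether a Lipschitz bias can be ensured was left open. We prove that it can. Reachability is equivalent to the existence of a stationary rule whose dynamics is globally contractive and whose bias is continuous and affine on finitely many pieces. The induced policy has an $O(1/\sqrt N)$ gap, and its expected distance from the deterministic trajectory is $O(1/\sqrt N)$ uniformly in time. In weakly communicating models, the rule can also be made $\varepsilon$-optimal for the transient reward. A new rule is necessary: for every $\beta>0$, there is a three-state model in which the bias of align and steer is not $\beta$-H\"older and its distance from the deterministic trajectory is not $O(N^{-\beta})$.
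\end{abstract}

\section{Introduction}

In a Restless Bandit (RB), a controller activates a fixed fraction of $N$ Markovian arms at each time step \cite{whittle}. Exact optimization is intractable in general \cite{pt}, so one looks for policies that become optimal as $N$ grows. Yan \cite{yan} obtains such policies by rounding a stationary control rule $\pi$ of a deterministic problem. The analysis rests on the bias function $G^\pi$, which adds up the deviations of a trajectory from an optimal stationary point. The main theorem of \cite{yan} says that, under a reachability assumption, the align and steer rule has a continuous bias. The first open problem of that paper asks whether Lipschitz continuity can be ensured in the same generality, or whether there are counterexamples. We settle this problem.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item Under the same reachability assumption, we construct a stationary rule, independent of $N$, that is globally contractive and has a piecewise affine, hence Lipschitz, bias (Theorem~\ref{thm:main}). The assumption is necessary, and ``Lipschitz'' cannot be replaced by ``differentiable''.
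\item The induced policy follows the deterministic trajectory with error $O(1/\sqrt N)$ at all times (Theorem~\ref{thm:rate}). In weakly communicating models, this can be combined with an $\varepsilon$-optimal transient reward (Theorem~\ref{thm:transient}).
\item For align and steer itself, the answer to the open problem is negative (Theorem~\ref{thm:counter}). We nevertheless sharpen its average-reward gap from $o(1)$ to an explicit $O(1/\sqrt N)$ bound (Proposition~\ref{prop:align}).
\end{itemize}

\noindent\textbf{Notations:} Vectors are rows, and linear maps act on the right. We write $\norm{\cdot}$ for the $\mathcal L^1$-norm and $\Delta$ for the probability simplex on $\{1,\dots,S\}$, with $S\ge2$. The pair $(\bX,\bU)$ refers to the stochastic system and $(\bx,\bu)$ to the deterministic one. A map is \emph{piecewise affine} (PWA) if it is continuous and its domain is a finite union of polyhedra on each of which it is affine. Sums and compositions of PWA maps are PWA, and a PWA map on a convex domain is Lipschitz.

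\section{Problem Setup and Literature Review}

\subsection{Model Description}

We use the model of \cite{yan}. There are $N$ identical arms. Action $a\in\{0,1\}$ has transition matrix $\pp^a$ and reward vector $\br^a$, and $r_{\max}:=\max_{s,a}|r^a_s|$. Exactly $\alpha N\in\mathbb N$ arms take action $1$ at each step, where $0<\alpha<1$. Given the actions, the arms move independently.

Let $X_s(t)$ be the fraction of arms in state $s$, and $U_s(t)$ the fraction that are in state $s$ and take action $1$. Then $(\bX(t),\bU(t))$ lies in the polytope of \emph{feasible pairs}
\[
Y:=\Big\{(\bx,\bu):\ \bx\in\Delta,\ \ \mathbf 0\le\bu\le\bx,\ \ \textstyle\sum_s u_s=\alpha\Big\}.
\]
The mean transition and the reward per arm are the linear maps
\[
\phi(\bx,\bu):=(\bx-\bu)\pp^0+\bu\pp^1,\qquad R(\bx,\bu):=(\bx-\bu)(\br^0)^\top+\bu(\br^1)^\top .
\]
We have $\bX(t+1)=\phi(\bX(t),\bU(t))+\calE_{t+1}$. Given the past, $\calE_{t+1}$ is an average of $N$ independent, centered, bounded vectors, and $\E\norm{\calE_{t+1}}\le\sqrt{S/N}$ \cite[Lemma 1]{ggy}. The value of a stationary policy $\pi^N$ from the initial state $\bx_{\rm init}$ is
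\[
V_{\pi^N}:=\lim_{T\to\infty}\frac1T\sum_{t<T}\E R(\bX(t),\bU(t)).
\]

\subsection{The Deterministic Control Problem}

\subsubsection{Control Rules and Induced Policies}

A \emph{feasible trajectory} is a sequence $(\bx(t),\bu(t))\in Y$ with $\bx(t+1)=\phi(\bx(t),\bu(t))$. A (stationary) \emph{control rule} is a map $\pi$ with $(\bx,\pi(\bx))\in Y$ for all $\bx\in\Delta$. Its closed-loop map is $\Phi(\bx):=\phi(\bx,\pi(\bx))$, and its trajectories are written $(\bx^\pi(t),\bu^\pi(t))$.

An \emph{induced policy} $\pi^N$ is any stationary policy whose control satisfies $\norm{\bU-\pi(\bX)}\le S/N$. Rounding always provides one. Under an induced policy,
\begin{equation}\label{eq:noise}
\bX(t+1)=\Phi(\bX(t))+\xi_{t+1},\qquad \norm{\xi_t-\calE_t}\le\frac{2S}N,\qquad \E\norm{\xi_t}\le\sigma_N:=\sqrt{\frac SN}+\frac{2S}N .
\end{equation}

\subsubsection{The Stationary Problem}

A pair $(\bx,\bu)\in Y$ is \emph{stationary} if $\phi(\bx,\bu)=\bx$. Throughout, we fix a pair $(\bx^*,\bu^*)$ that maximizes $R$ over those stationary pairs for which
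\begin{equation}\label{eq:static}
\bx+\bh^0+\bh^1-\bh^0\pp^0-\bh^1\pp^1=\bx_{\rm init}\quad\text{for some }\bh^0,\bh^1\ge\mathbf 0 .
\end{equation}
The number $V^*:=R(\bx^*,\bu^*)$ bounds the value of every policy started from $\bx_{\rm init}$ \cite{hk,yan}. Hence $V^*-V_{\pi^N}$ bounds the optimality gap.

\subsubsection{Reachability and the Bias Function}

Let $\Sp:=\{s:x^*_s>0\}$ and $x_{\min}:=\min_{s\in\Sp}x^*_s$. The \emph{alignment coefficient} of $\bx$ and its complement are
\[
\delta(\bx):=\min_{s\in\Sp}x_s/x^*_s,\qquad \gamma(\bx):=1-\delta(\bx).
\]
The function $\gamma$ is convex and PWA on $\Delta$, takes values in $[0,1]$, and vanishes only at $\bx^*$.

\begin{defi}[Reachability and Effectiveness \cite{yan}]
The state $\bx^*$ is \emph{reachable} if there are a rule $\pi$, a time $T_0\ge1$ and $\theta>0$ such that $\delta(\bx^\pi(T_0))\ge\theta$ from every initial state in $\Delta$. A rule $\pi$ is \emph{effective} if its bias
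\[
G^\pi(\bx):=\sum_{t\ge0}\big[(\bx^\pi(t),\bu^\pi(t))-(\bx^*,\bu^*)\big],\qquad \bx^\pi(0)=\bx,
\]
is well defined and continuous on $\Delta$.
\end{defi}

The align and steer rule is $\pimax(\bx):=\delta(\bx)\bu^*+\alpha(\bx-\delta(\bx)\bx^*)$. Theorem 2 of \cite{yan} states that if $\bx^*$ is reachable, then $\pimax$ is effective and the values of its induced policies tend to $V^*$.

\subsection{Comparison with Related Works}

Index and priority policies are asymptotically optimal when their deterministic dynamics has a global attractor \cite{ww,verloop}, with an exponentially small gap under further conditions \cite{ggy}. Hong, Xie, Chen and Wang removed the attractor assumption. They obtained an $O(1/\sqrt N)$ gap under a synchronization assumption \cite{ftva}, and later whenever an optimal single-armed policy is an aperiodic unichain \cite{unichain}. The latter condition is strictly stronger than reachability. Smaller gaps are known if non-degeneracy and local stability are added \cite{twoset,wcmdp}. Those two papers exploit dynamics that is linear and stable in a neighborhood of $\bx^*$. We also use linear dynamics, but on a region that need not be a neighborhood of $\bx^*$, and we obtain its stability by design.

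Two works are closest to ours. Goldsztajn and Avrachenkov \cite{ga} independently introduced rules of align and steer type for weakly coupled MDPs. They characterized when a continuous rule can attract all trajectories to the target, and the equivalence of (a) and (b) in Theorem~\ref{thm:main} is close to their result. They give neither a rate nor a Lipschitz bias. Gast and Narasimha \cite{gn} proved that the \emph{scalar optimal} bias is Lipschitz, under a coupling condition that reachability does not imply. That statement concerns a value function. It does not bound the sensitivity of the trajectories of a rule, which $G^\pi$ records.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Policy & Assumption & Gap & Regularity obtained\\\hline
Focus-set \cite{unichain} & Aperiodic unichain & $O(1/\sqrt N)$ & ---\\\hline
LP-update \cite{gn} & Coupling & $\varepsilon+O(1/\sqrt N)$ & Scalar optimal bias Lipschitz\\\hline
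Align and steer \cite{yan} & Reachability & $o(1)$ & $G^\pi$ continuous\\\hline
This work & Reachability & $O(1/\sqrt N)$ & $G^\pi$ PWA, global contraction\\\hline
\end{tabular}
\end{center}

Our tools come from control theory. They are contraction \cite{ls}, pole placement \cite{sontag}, backward reachable sets \cite{kg}, parametric quadratic programming \cite{bmdp}, and rotated costs \cite{dgsw,gn}. Eigenstructure assignment has been used before to regulate a system to an equilibrium on the boundary of its constraints \cite{bov}. What we add is a region of stable linear dynamics that exists in every reachable RB and can be entered from every state in bounded time.

\medskip\noindent\textbf{Roadmap:} Theorem~\ref{thm:rate} shows what a contractive rule gives for the $N$-armed system. Theorem~\ref{thm:main} constructs such a rule from reachability, and Theorem~\ref{thm:transient} optimizes its transient reward. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:extension} treats more general models.

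\section{Reachability and Contraction}

\subsection{The Contractive Control Rules}

\begin{defi}[Contractive Rule]
A rule $\pi$ is \emph{contractive} if it is Lipschitz, $\pi(\bx^*)=\bu^*$, and there are $K<\infty$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:contract}
\norm{\Phi^t(\bx)-\Phi^t(\bx')}\le K\lambda^t\norm{\bx-\bx'}\qquad\text{for all }\bx,\bx'\in\Delta,\ t\ge0 .
\end{equation}
\end{defi}

Exponential convergence to $\bx^*$ is the special case $\bx'=\bx^*$. It is weaker than \eqref{eq:contract}, because it allows two nearby trajectories to separate for a long time before both converge.

\begin{thm}[Contractive Rule Leads to Lipschitz Bias and Uniform Tracking]\label{thm:rate}
Let $\pi$ be contractive, with Lipschitz constant $L$. Then $G^\pi$ is Lipschitz with constant $(1+L)K/(1-\lambda)$. For every induced policy, every initial state $\bX(0)=\bx^\pi(0)$ and every $t\ge0$,
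\[
\E\norm{\bX(t)-\bx^\pi(t)}\le\frac{K\sigma_N}{1-\lambda},\qquad
\E\big|R(\bX(t),\bU(t))-R(\bx^\pi(t),\bu^\pi(t))\big|\le C_\pi\sigma_N,
\]
where $C_\pi:=r_{\max}\big(1+(1+2L)K/(1-\lambda)\big)$. In particular, $|V^*-V_{\pi^N}|\le C_\pi\sigma_N$.
\end{thm}

The proof is a standard telescoping argument, given in Appendix~\ref{app:rate}. The main task is to find a contractive rule.

\subsection{Partial Alignment}

Align and steer applies $\bu^*$ to as much mass as possible. We instead treat the steered mass as a scalar input. Call $m$ \emph{admissible} at $\bx\in\Delta$ if $\gamma(\bx)\le m\le1$, and set
\begin{equation}\label{eq:partial}
\bu(\bx,m):=(1-m)\bu^*+\alpha\big(\bx-(1-m)\bx^*\big).
\end{equation}
For admissible $m$, the vector $\bx-(1-m)\bx^*$ is nonnegative and has mass $m$, so $(\bx,\bu(\bx,m))\in Y$. The choice $m=\gamma(\bx)$ gives $\pimax$. The choice $m=1$ gives the linear rule $\bu=\alpha\bx$.

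Write
\[
\be:=\bx-\bx^*,\qquad \pp:=(1-\alpha)\pp^0+\alpha\pp^1,\qquad \bb:=\bx^*\pp-\bx^* .
\]
In these coordinates, $m$ is admissible at $\bx\in\Delta$ exactly when
\begin{equation}\label{eq:adm}
m\le1\quad\text{and}\quad e_s+mx^*_s\ge0\ \text{ for all }s\in\Sp .
\end{equation}
The next deviation $\be^+:=\phi(\bx,\bu(\bx,m))-\bx^*$ and the control are given by
\begin{equation}\label{eq:linear}
\be^+=\be\pp+m\bb,\qquad \bu(\bx,m)-\bu^*=\alpha\be+m(\alpha\bx^*-\bu^*).
\end{equation}
This is a single-input linear system. Its input must be nonnegative, so a nonzero linear feedback cannot be admissible on both sides of $\bx^*$. We will make all trajectories approach $\bx^*$ from one direction, along which a linear feedback is admissible.

\subsection{Reachability and a Region of Linear Dynamics}

Let $E:=\{\be\in\mathbb R^S:\be\pp^t\to\mathbf 0\}$ and $\Delta_*:=\Delta\cap(\bx^*+E)$. The subspace $E$ is $\pp$-invariant, and $\Delta_*$ is a polytope. Our construction uses only the following condition:
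\begin{equation}\tag{M}\label{eq:M}
\bx^*\pp^t\text{ converges to a limit }\mu,\quad\text{and}\quad \mu_{\min}:=\min_{s\in\Sp}\mu_s>0 .
\end{equation}
Under \eqref{eq:M} we have $\bb\in E$. By \eqref{eq:linear}, admissible inputs then keep the state in $\Delta_*$. Also, $\bx\pp^t\to\mu$ uniformly over $\bx\in\Delta_*$.

\begin{lem}[Reachability Is a Property of $\pp$]\label{lem:reach}
The state $\bx^*$ is reachable if and only if \eqref{eq:M} holds and $\Delta_*=\Delta$. This is the case whenever an effective rule exists.
\end{lem}

\begin{proof}
Suppose that $\bx^*$ is reachable or that an effective rule exists. In either case there is a time $T\ge1$ such that, from each vertex of $\Delta$, some feasible trajectory is positive on $\Sp$ at time $T$. On $Y$ we have
\[
\phi(\bx,\bu)\le\bx(\pp^0+\pp^1)\le\bx\pp/\min(\alpha,1-\alpha).
\]
Hence $(\pp^T)_{ss'}>0$ for all $s$ and all $s'\in\Sp$. By Doeblin's theorem, $\bx\pp^t$ converges to the same limit $\mu$ for every $\bx\in\Delta$, so $\Delta_*=\Delta$. Moreover, $\mu=\mu\pp^T$ is positive on $\Sp$.

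Conversely, suppose that \eqref{eq:M} holds and $\Delta_*=\Delta$. Then $\delta(\bx\pp^t)\to\delta(\mu)>0$ uniformly on $\Delta$, so the linear rule witnesses reachability.
\end{proof}

\begin{lem}[A Region of Linear Dynamics]\label{lem:region}
Assume \eqref{eq:M}. There are a polytope $C$ with $\bx^*\in C\subseteq\Delta_*$, a PWA function $m:E\to\mathbb R$ with $m(\mathbf 0)=0$, a linear map $A:E\to E$ and $\lambda\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] at each $\bx\in C$, the input $m(\be)$ is admissible and leads to $\bx^*+\be A\in C$;
\item[(ii)] $\norm{A^t}=O(\lambda^t)$, and $\be\mapsto\sum_{t\ge0}m(\be A^t)$ is PWA;
\item[(iii)] for some $n$, every $\bx\in\Delta_*$ can be brought into $C$ by $n$ admissible inputs.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step One: a slow direction.} Choose $\rho\in(0,1)$ and $K_0\ge1$ with $\norm{\be\pp^t}\le K_0\rho^t\norm{\be}$ on $E$. For $\lambda\in(\rho,1]$, define
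\[
\bz_\lambda:=\sum_{k\ge0}\lambda^{-k-1}\,\bb\pp^k .
\]
This is the unique solution in $E$ of $\bz\pp+\bb=\lambda\bz$. It depends continuously on $\lambda$, and at $\lambda=1$ the series telescopes to $\mu-\bx^*$. Fix $\lambda\in(\rho,1)$ so close to $1$ that $\bz:=\bz_\lambda$ satisfies
\begin{equation}\label{eq:z}
K_0\norm{\bx^*+\bz-\mu}\le\tfrac14\mu_{\min}.
\end{equation}
In particular, $x^*_s+z_s\ge\frac34\mu_{\min}$ for $s\in\Sp$.

We will use the following fact twice. If a linear map $Q$ has spectral radius below $\lambda$, then some polyhedral norm satisfies $|\bw Q|\le\lambda|\bw|$. Indeed, take $J\ge1$ with $\norm{Q^J}\le\lambda^J$ and put $|\bw|:=\max_{0\le j<J}\lambda^{-j}\norm{\bw Q^j}$.

\smallskip\noindent\emph{Step Two: making the slow direction dominant.} Suppose $\bb\ne\mathbf 0$. Let $W:=\operatorname{span}\{\bb\pp^k:k\ge0\}\subseteq E$ and $d:=\dim W$. The vector $\bb$ is cyclic for $\pp$ on $W$. The pole placement theorem \cite[Section 5.1]{sontag} therefore says that every monic real polynomial of degree $d$ is the characteristic polynomial of $\be\mapsto\be\pp+\psi(\be)\bb$ on $W$, for some linear functional $\psi$. Choose the polynomial $(\zeta-\lambda)\zeta^{d-1}$, extend $\psi$ linearly to $E$, and define
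\[
m(\be):=\psi(\be),\qquad \be A:=\be\pp+\psi(\be)\bb .
\]
On $E/W$ the maps $A$ and $\pp$ agree. Hence $\lambda$ is an algebraically simple eigenvalue of $A$, and all other eigenvalues have modulus at most $\rho$. This proves (ii), the sum being the linear function $\psi(\be(I-A)^{-1})$.

An eigenvector $\bz'$ of $A$ for $\lambda$ satisfies $\bz'(\lambda I-\pp)=\psi(\bz')\bb$, so $\bz'=\psi(\bz')\bz$. It follows that $\psi(\bz')\neq0$, $\psi(\bz)=1$ and $\bz A=\lambda\bz$. Write $E=\mathbb R\bz\oplus F$, with $F$ invariant under $A$. Choose a polyhedral norm on $F$ with $|\bw A|\le\lambda|\bw|$. Then choose $\epsilon_0>0$ so small that, for $\bw\in F$,
\[
|\bw|\le\epsilon_0\quad\Longrightarrow\quad|\psi(\bw)|\le1\ \text{ and }\ \norm{\bw+\psi(\bw)\bx^*}\le\tfrac12\mu_{\min}.
\]
Define the polytope
\[
C:=\big\{\bx\in\Delta_*:\ \bx-\bx^*=a\bz+\bw,\ \ 0\le a\le\tfrac12,\ \ \bw\in F,\ \ |\bw|\le\epsilon_0a\big\}.
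\]
At a point of $C$ we have $m=a+\psi(\bw)\le2a\le1$. Moreover,
\[
\be+m\bx^*=a(\bx^*+\bz)+\big(\bw+\psi(\bw)\bx^*\big)
\]
is nonnegative on $\Sp$. So $m$ is admissible by \eqref{eq:adm}, and the next state lies in $\Delta_*$. Its deviation is $\lambda a\bz+\bw A$, with $|\bw A|\le\epsilon_0\lambda a$. This proves (i).

\smallskip\noindent\emph{Step Three: entering the region.} Still assuming $\bb\ne\mathbf 0$, choose $t_0$ such that $K_0\norm{\bx\pp^{t_0}-\mu}\le\mu_{\min}/4$ on $\Delta_*$. From $\bx\in\Delta_*$, apply $m=1$ for $t_0$ steps. The deviation becomes $\bz+\bw_0$, where $\bw_0:=\bx\pp^{t_0}-\bx^*-\bz\in E$. By \eqref{eq:z}, $K_0\norm{\bw_0}\le\mu_{\min}/2$.

Now restart the clock and apply $m_t=\lambda^t$. By \eqref{eq:linear} and $\bz\pp+\bb=\lambda\bz$,
\[
\be_t=\lambda^t\bz+\bw_0\pp^t .
\]
On $\Sp$, each coordinate of $\be_t+m_t\bx^*$ is at least $\frac34\lambda^t\mu_{\min}-\frac12\rho^t\mu_{\min}>0$. By induction, all these inputs are admissible. Since $\rho<\lambda$, we have $\lambda^{-t}\be_t\to\bz$ uniformly in $\bx$. The coordinates of $\be_t$ in $\mathbb R\bz\oplus F$ thus satisfy $a=\lambda^t(1+o(1))$ and $|\bw|=o(\lambda^t)$, uniformly in $\bx$. So the state lies in $C$ at a time that does not depend on $\bx$. This proves (iii).

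\smallskip\noindent\emph{Step Four: the case $\bb=\mathbf 0$.} Here the input does not affect the state, and we take $A=\pp$ on $E$. Choose a polyhedral norm on $E$ with $|\be\pp|\le\lambda|\be|$, and $K_1>0$ with $K_1(1-\lambda)|\be|\ge\norm{\be}/x_{\min}$. Put
\[
m(\be):=K_1\big(|\be|-|\be\pp|\big),\qquad C:=\{\bx\in\Delta_*:K_1|\be|\le1\}.
\]
On $C$ we have $\norm{\be}/x_{\min}\le m(\be)\le1$, which gives (i). The sum in (ii) telescopes to $K_1|\be|$. The constant input $m=1$ gives (iii).
\end{proof}

To pass from $C$ to the whole simplex we use the next lemma, proved in Appendix~\ref{app:extend}.

\begin{lem}[Extension of a Rule]\label{lem:extend}
Let $Z\subseteq Y$ be a polytope, $D'$ its projection on the state, and $D\subseteq D'$ a nonempty polytope. Every PWA map $\pi$ on $D$ with graph in $Z$ extends to a PWA map on $D'$ with graph in $Z$. Given $(\bx^\circ,\bu^\circ)\in Z$ with $\bx^\circ\notin D$, the extension can be chosen so that $\pi(\bx^\circ)=\bu^\circ$.
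\end{lem}

\subsection{Reachability Implies a Lipschitz Bias}

\begin{thm}[Main Theorem]\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The state $\bx^*$ is reachable.
\item[(b)] There is an effective control rule.
\item[(c)] There is a contractive control rule $\pi$ such that both $\pi$ and $G^\pi$ are PWA on $\Delta$.
\end{enumerate}
The rule in (c) can be chosen to use only the partial alignment controls \eqref{eq:partial}. Its bias is Lipschitz, and its induced policies satisfy
\[
V^*-V_{\pi^N}=O(1/\sqrt N),\qquad \sup_{t\ge0}\E\norm{\bX(t)-\bx^\pi(t)}=O(1/\sqrt N).
\]
\end{thm}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Lemma~\ref{lem:reach}. The final bounds follow from (c) and Theorem~\ref{thm:rate}. We now assume only \eqref{eq:M} and construct the rule in (c) on $\Delta_*$. By Lemma~\ref{lem:reach}, this shows that (a) implies (c).

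\smallskip\noindent\emph{Step One: the rule.} Take $C$, $m$, $A$, $\lambda$ and $n$ from Lemma~\ref{lem:region}. On $C_0:=C$, put $\pi(\bx):=\bu(\bx,m(\be))$. For $k\ge0$ define
\[
Z_k:=\big\{(\bx,\bu(\bx,m')):\ \bx\in\Delta_*,\ m'\text{ admissible at }\bx,\ \bx^*+\be\pp+m'\bb\in C_k\big\},
\]
and let $C_{k+1}$ be the projection of $Z_k$ on the state. The constraints are linear in $(\bx,m')$, so these sets are polytopes.

By Lemma~\ref{lem:region}(i), the graph of $\pi$ over $C_0$ lies in $Z_0$. Thus $C_0\subseteq C_1$, and by induction both sequences of sets increase. By Lemma~\ref{lem:region}(iii), $C_n=\Delta_*$. Apply Lemma~\ref{lem:extend} for $k=0,\dots,n-1$ in turn, extending $\pi$ from $C_k$ to $C_{k+1}$ with graph in $Z_k$. We obtain a single PWA rule on $\Delta_*$ such that
\[
\pi(\bx^*)=\bu^*,\qquad\Phi(C_{k+1})\subseteq C_k,\qquad \Phi(C)\subseteq C .
\]

\noindent\emph{Step Two: contraction.} Every trajectory lies in $C$ from time $n$ on. Hence, for $t\ge n$,
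\[
\Phi^t(\bx)-\Phi^t(\bx')=\big(\Phi^n(\bx)-\Phi^n(\bx')\big)A^{t-n}.
\]
The finitely many maps $\Phi,\dots,\Phi^n$ are Lipschitz, and $\norm{A^t}=O(\lambda^t)$. This proves \eqref{eq:contract}.

\smallskip\noindent\emph{Step Three: the bias.} On $C$, equation \eqref{eq:linear} expresses $G^\pi$ as a linear function of $\be(I-A)^{-1}$ and $\sum_tm(\be A^t)$. So $G^\pi$ is PWA on $C$ by Lemma~\ref{lem:region}(ii). For general $\bx\in\Delta_*$,
\[
G^\pi(\bx)=\sum_{t<n}\big[(\Phi^t(\bx),\pi(\Phi^t(\bx)))-(\bx^*,\bu^*)\big]+G^\pi(\Phi^n(\bx)),
\]
which is a finite sum of compositions of PWA maps.
\end{proof}

\subsection{Contraction with a Nearly Optimal Transient}

The rule above approaches $\bx^*$ slowly on purpose, which may cost reward along the way. We now show that this cost can be made arbitrarily small. Define
\[
B^\pi:=\sum_{t\ge0}\big[R(\bx^\pi(t),\bu^\pi(t))-V^*\big],\qquad
B^*:=\sup\ \limsup_{T\to\infty}\sum_{t<T}\big[R(\bx(t),\bu(t))-V^*\big].
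\]
Here all trajectories start at $\bx_{\rm init}$, and the supremum is over all feasible trajectories with $\bx(t)\to\bx^*$.

We assume that $(\bx^*,\bu^*)$ maximizes $R$ over \emph{all} stationary pairs. Under reachability, this is automatic if the arm is weakly communicating. Indeed, every stationary $\bx$ is then supported on the recurrent class of $\pp$. The vector $\bh:=\sum_t(\bx_{\rm init}-\bx)\pp^t+M\mu$ is therefore nonnegative for large $M$, and $\bh^0=(1-\alpha)\bh$, $\bh^1=\alpha\bh$ satisfy \eqref{eq:static}.

\begin{thm}[Contractive Rules Approach the Optimal Transient Reward]\label{thm:transient}
Suppose that $\bx^*$ is reachable and that $(\bx^*,\bu^*)$ maximizes $R$ over all stationary pairs. Then $B^*$ is finite, and for each $\varepsilon>0$ there is a rule $\pi$ as in Theorem~\ref{thm:main}(c) with $B^\pi\ge B^*-\varepsilon$. There are $C_\varepsilon<\infty$ and $\lambda<1$ such that its induced policies, started at $\bx_{\rm init}$, satisfy for all $T$ and $N$
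\[
\sum_{t<T}\E R(\bX(t),\bU(t))\ \ge\ TV^*+B^*-\varepsilon-C_\varepsilon\big(\lambda^T+T/\sqrt N\big).
\]
\end{thm}

\begin{proof}
The last bound follows from $B^\pi\ge B^*-\varepsilon$, \eqref{eq:contract} and Theorem~\ref{thm:rate}. It remains to construct $\pi$.

\smallskip\noindent\emph{Step One: a nonnegative cost.} By linear programming duality, there is $\nu\in\mathbb R^S$ such that
\[
f(\bx,\bu):=V^*-R(\bx,\bu)+(\bx-\phi(\bx,\bu))\nu^\top\ge0\ \text{ on }Y,\qquad f(\bx^*,\bu^*)=0 .
\]
Along a trajectory from $\bx_{\rm init}$ with $\bx(t)\to\bx^*$, we have $\sum_t(R-V^*)=(\bx_{\rm init}-\bx^*)\nu^\top-\sum_tf$. Let $H_0$ be the infimum of $\sum_tf$ over these trajectories. It is finite by Theorem~\ref{thm:main}, and so is $B^*$. We need a rule whose total $f$-cost from $\bx_{\rm init}$ is at most $H_0+\varepsilon$.

Let $\pi_1$ be the rule of Theorem~\ref{thm:main}. Choose $K_2>0$ that bounds both $\max_Yf$ and the sum $\sum_t(f+\gamma)$ along every trajectory of $\pi_1$. For $\omega\in(0,1]$, put
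\[
Y_\omega:=(1-\omega)(\bx^*,\bu^*)+\omega Y,\qquad \Delta_\omega:=(1-\omega)\bx^*+\omega\Delta=\{\bx\in\Delta:\gamma(\bx)\le\omega\}.
\]
Then $\phi(Y_\omega)\subseteq\Delta_\omega$. Define a rule on $\Delta_\omega$, with graph in $Y_\omega$, by
\[
\pi_\omega\big((1-\omega)\bx^*+\omega\bx\big):=(1-\omega)\bu^*+\omega\pi_1(\bx).
\]
Its trajectories are those of $\pi_1$, scaled by $\omega$ about $(\bx^*,\bu^*)$. So it is PWA and contractive on $\Delta_\omega$, and its bias is PWA. Both $f$ and $\gamma$ scale by $\omega$, hence $\sum_t(f+\gamma)\le K_2\omega$ along its trajectories.

\smallskip\noindent\emph{Step Two: a reference trajectory.} For $\eta\in(0,1]$, let $H(\bx)$ be the minimum of $\sum_t(f+\eta\gamma)$ over all feasible trajectories from $\bx$. The minimum exists because the trajectories form a compact set in the product topology and the sum is lower semicontinuous. The function $H$ is convex, and the rules $\pi_\omega$ show that $H\le K_2\gamma$.

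Take a trajectory from $\bx_{\rm init}$ that converges to $\bx^*$ and has $\sum_tf\le H_0+\varepsilon/4$. Follow it until a time $T$ at which $K_2\gamma\le\varepsilon/8$, and then continue optimally. This gives $H(\bx_{\rm init})\le H_0+3\varepsilon/8+\eta T$, with $T$ independent of $\eta$. Fix $\eta$ so small that $H(\bx_{\rm init})\le H_0+\varepsilon/2$. A minimizing trajectory $(\bx_t,\bu_t)$ from $\bx_{\rm init}$ satisfies $\gamma(\bx_t)\to0$ and
\begin{equation}\label{eq:bellman}
H(\bx_t)=f(\bx_t,\bu_t)+\eta\gamma(\bx_t)+H(\bx_{t+1}).
\end{equation}
Given $\omega$, let $n$ be the first time with $\bx_n\in\Delta_\omega$, and let $k\le n$ be the first time with $H(\bx_k)\le K_2\omega$. Before time $n$, each step lowers $H$ by more than $\eta\omega$. Hence $n-k\le K_2/\eta$.

\smallskip\noindent\emph{Step Three: a rule that follows it.} For $0\le j\le n$, let
\[
Z_j:=\operatorname{conv}\big(Y_\omega\cup\{(\bx_i,\bu_i):j\le i<n\}\big),
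\]
and let $D_j$ be its projection on the state. Then $D_n=\Delta_\omega$, and for $j<n$ we have $Z_{j+1}\subseteq Z_j$ and $\phi(Z_j)\subseteq D_{j+1}$.

If $j<k$, then $H(\bx_j)>K_2\omega\ge\sup_{\Delta_\omega}H$, and $H(\bx_j)>H(\bx_i)$ for $j<i<n$. Since $H$ is convex, $\bx_j\notin D_{j+1}$. By Lemma~\ref{lem:extend}, we can therefore extend $\pi_\omega$ successively to $D_{n-1},\dots,D_0$, with graph over $D_j$ in $Z_j$, and with $\pi(\bx_j)=\bu_j$ for every $j<k$.

Continue to extend, passing from the current domain $D$ to the projection of $\{(\bx,\bu)\in Y:\phi(\bx,\bu)\in D\}$. This covers $\Delta$ after finitely many steps, because $\pi_1$ brings every state into $\Delta_\omega$ in bounded time. The resulting PWA rule $\pi$ enters $\Delta_\omega$ in bounded time and equals $\pi_\omega$ there. As in Steps Two and Three of the proof of Theorem~\ref{thm:main}, it is contractive and has a PWA bias.

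From $\bx_{\rm init}$, the rule follows the reference trajectory until time $k$, at an $f$-cost of at most $H(\bx_{\rm init})$. It then uses at most $n-k$ pairs of $Z_k$ before entering $\Delta_\omega$. On $Z_k$ we have $f\le K_2\omega$, since this holds on $Y_\omega$ and, by \eqref{eq:bellman}, at the other generators. The total $f$-cost is therefore at most
\[
H_0+\varepsilon/2+K_2^2\omega/\eta+K_2\omega .
\]
Neither $K_2$ nor $\eta$ depends on $\omega$, so a small enough $\omega$ completes the proof.
\end{proof}

For comparison, the mean state-control pairs of any $N$-armed policy form a feasible trajectory. Continuing it after time $T$ with a rule $\pi_\omega$ shows that the policy earns at most $TV^*+B^*+O(\gamma(\E\bX(T)))$ in $T$ steps. Thus, when $T\to\infty$ and $T=o(\sqrt N)$, Theorem~\ref{thm:transient} gives $(\varepsilon+o(1))$-optimality in \emph{total} reward per arm among all policies with $\E\bX(T)\to\bx^*$.

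\subsection{Discussion on Maximum Alignment}

A Lipschitz bias was proposed in \cite{yan} as a route to an $O(1/\sqrt N)$ gap. Theorem~\ref{thm:counter} below closes that route for $\pimax$. Its average reward can still be bounded directly. Under reachability, $E$ is the space of zero-sum vectors. Put $\tau:=\sum_{t\ge0}\norm{\pp^t|_E}\in[1,\infty)$.

\begin{prop}[A Rate for Align and Steer]\label{prop:align}
If $\bx^*$ is reachable, then every policy induced by $\pimax$ satisfies
\[
V^*-V_{\pi^N}\le\frac{4r_{\max}\tau}{x_{\min}\mu_{\min}}\,\sigma_N .
\]
\end{prop}

\begin{proof}
Let $\delta_t:=\delta(\bX(t))$, $m_t:=1-\delta_t$ and $d_t:=\delta_t-\delta_{t-1}$. Put $\bw_t:=\bX(t)-\delta_t\bx^*-m_t\mu\in E$. Since $\bX(t+1)=\delta_t\bx^*+(\bX(t)-\delta_t\bx^*)\pp+\xi_{t+1}$, we have
\[
\bw_{t+1}=\bw_t\pp+\xi_{t+1}-d_{t+1}(\bx^*-\mu).
\]
Each coordinate of a zero-sum vector is at most half its norm in absolute value. From $\bX(t+1)\ge\delta_t\bx^*+\xi_{t+1}$ we thus get $d_{t+1}\ge-\norm{\xi_{t+1}}/(2x_{\min})$. As $\sum_{t=1}^Td_t\le1$, it follows that $\sum_{t=1}^T|d_t|\le1+\sum_{t=1}^T\norm{\xi_t}/x_{\min}$.

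At a state $s\in\Sp$ attaining the minimum in $\delta_t$, we have $w_{t,s}=-m_t\mu_s$. Hence $2\mu_{\min}m_t\le\norm{\bw_t}$. Summing the recursion gives
\begin{equation}\label{eq:summ}
2\mu_{\min}\sum_{t=0}^Tm_t\le\sum_{t=0}^T\norm{\bw_t}\le\tau\Big(\norm{\bw_0}+2+\frac3{x_{\min}}\sum_{t=1}^T\norm{\xi_t}\Big).
\end{equation}
Finally, $V^*-R(\bX(t),\bU(t))\le2r_{\max}m_t+2r_{\max}S/N$. Take expectations, average over $t$, and use \eqref{eq:noise}.
\end{proof}

\section{Two Examples}\label{sec:examples}

\subsection{Align and Steer Has No Universal H\"older Exponent}

For an integer $c\ge4$, let $\alpha=1/2$, $\br^0=(0,1,1)$, $\br^1=(1,0,1)$, and
\[
\pp^0=\begin{pmatrix}\frac12+\frac1c&\frac12-\frac1c&0\\[2pt]0&1-\frac1c&\frac1c\\[2pt]1&0&0\end{pmatrix},\quad
\pp^1=\begin{pmatrix}1-\frac1c&\frac1c&0\\[2pt]0&\frac1c&1-\frac1c\\[2pt]1&0&0\end{pmatrix},\quad\text{so that}\quad
\pp=\begin{pmatrix}\frac34&\frac14&0\\[2pt]0&\frac12&\frac12\\[2pt]1&0&0\end{pmatrix}.
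\]
Every stationary single-armed policy is irreducible and aperiodic. The largest possible reward, $R=1$, requires $u_1=x_1$ and $u_2=0$. The unique optimal stationary pair is therefore
\[
\bx^*=\frac{(c,c,1)}{2c+1},\qquad\bu^*=\frac{(c,0,1/2)}{2c+1},
\]
and $\bx^*$ is reachable. Put $\bx^\circ:=(2c,1,0)/(2c+1)$ and $\beta_c:=1/\log_2(c-3/2)$. Note that $\beta_c<1$, and that $\beta_c\to0$ as $c\to\infty$.

\begin{thm}[Maximum Alignment Amplifies Perturbations]\label{thm:counter}
In this model, the rule $\pi=\pimax$ has the following properties.
\begin{enumerate}
\item[(i)] For every $\beta>\beta_c$, the bias $G^\pi$ is not $\beta$-H\"older on any neighborhood of $\bx^*$. In particular, it is not Lipschitz.
\item[(ii)] There is $a_0>0$ such that, for all large multiples $N$ of $2(2c+1)$, every induced policy started at $\bx^\circ$ satisfies $\sup_t\E\norm{\bX(t)-\bx^\pi(t)}\ge a_0N^{-\beta_c/2}$.
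\end{enumerate}
\end{thm}

\begin{proof}
Let $\kappa:=c/2-3/4\ge5/4$, so that $(2\kappa)^{\beta_c}=2$. The linear functionals
\[
p(\bx):=x_1-x_2,\qquad q(\bx):=x_1-2cx_2+c(2c-1)x_3
\]
vanish at $\bx^*$. With $\bv:=\bx-\delta(\bx)\bx^*$, we have
\[
\Phi(\bx)=\delta(\bx)\bx^*+\big(\tfrac34v_1+v_3,\ \tfrac14v_1+\tfrac12v_2,\ \tfrac12v_2\big).
\]
Substitution gives
\begin{equation}\label{eq:pq}
p(\Phi(\bx))=\tfrac12p(\bx)+v_3,\qquad\text{and}\qquad q(\Phi(\bx))=-\kappa\,q(\bx)\ \text{ if }v_3=0 .
\end{equation}
Also, $v_3=\max\{0,\,x_3-x_1/c,\,x_3-x_2/c\}$. Hence
\begin{equation}\label{eq:v3}
v_3=\frac{(q(\bx)-p(\bx))^+}{c(2c-1)}\qquad\text{whenever }p(\bx)\ge0 .
\end{equation}
We have $q(\bx^\circ)=0$ and $p^\circ:=p(\bx^\circ)>0$. Along the trajectory from $\bx^\circ$, therefore, $p=2^{-t}p^\circ$ and $q=v_3=0$.

\smallskip\noindent\emph{Proof of (i).} The series defining $G^\pi$ converges absolutely, by \eqref{eq:summ} with $\xi_t=0$. The function $g(\bx):=\sum_tp(\bx^\pi(t))$ is the difference of the first two coordinates of $G^\pi$. Summing the first identity in \eqref{eq:pq} yields
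\[
g(\bx)=2p(\bx)+2\sum_{t\ge0}v_3(t).
\]
In particular, $g(\bx^\circ)=2p^\circ$.

The direction $(-1,-1,2)$ has $p=0$ and $q=4c^2-1$. For large even $k$, move from $\bx^\circ$ in this direction to the point $\bx^k\in\Delta$ with $q(\bx^k)=2p^\circ(2\kappa)^{-k}$. By induction from \eqref{eq:pq} and \eqref{eq:v3}, its trajectory satisfies
\[
p_t=2^{-t}p^\circ,\qquad q_t=2(-2\kappa)^{t-k}p_t\qquad(0\le t\le k),
\]
because $|q_t|<p_t$ for $t<k$. At time $k$ we have $q_k=2p_k$. Since every $v_3(t)$ is nonnegative,
\[
g(\bx^k)-g(\bx^\circ)\ge2v_3(k)=\frac{2p^\circ}{c(2c-1)}\,2^{-k}.
\]
On the other hand, $\norm{\bx^k-\bx^\circ}$ is a constant multiple of $(2\kappa)^{-k}$. This excludes every H\"older exponent above $\beta_c$. Finally, $G^\pi((1-\omega)\bx^*+\omega\bx)=\omega G^\pi(\bx)$ for $0<\omega\le1$, so the same failure occurs in every neighborhood of $\bx^*$.

\smallskip\noindent\emph{Proof of (ii).} Call the supremum $\epsilon_N$. All constants below are positive and depend only on $c$. Choose $a_1$ so small that
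\[
\norm{\bX(t)-\bx^\pi(t)}\le a_12^{-t}\quad\Longrightarrow\quad|q(\bX(t))|\le\min\{p(\bX(t)),2^{-t}\}.
\]
Let $\Omega_k$ be the event that the inequality on the left holds for all $t\le k$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\mathbb P(\Omega_k^c)\le2^{k+1}\epsilon_N/a_1 .
\end{equation}
On $\Omega_k$, equations \eqref{eq:pq} and \eqref{eq:v3} give $q(\bX(t))=-\kappa q(\bX(t-1))+q(\xi_t)$ for $1\le t\le k$. Define the martingale $M_k:=\sum_{t=1}^k(-\kappa)^{-t}q(\calE_t)$. Solving the recursion and using \eqref{eq:noise}, we find
\begin{equation}\label{eq:Mk}
|M_k|\le(2\kappa)^{-k}+a_2/N\qquad\text{on }\Omega_k .
\end{equation}

At time $0$, a fixed positive fraction of the arms is in state $1$. Under either action, each of them moves at random to state $1$ or $2$, and these states have different coefficients in $q$. Hence $\E M_k^2\ge\kappa^{-2}\E q(\calE_1)^2\ge a_3/N$ for $k\ge1$. Each $q(\calE_t)$ is conditionally an average of $N$ independent, centered, bounded variables, so its fourth moment is $O(N^{-2})$. As $\kappa>1$, Minkowski's inequality gives $\E M_k^4\le a_4/N^2$ uniformly in $k$. By the Paley--Zygmund inequality,
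\[
\mathbb P\big(|M_k|\ge a_5/\sqrt N\big)\ge a_6\qquad\text{for all }k\ge1 .
\]
Let $k\ge1$ be least with $(2\kappa)^{-k}\le a_5/(2\sqrt N)$. Then $2^k=O(N^{\beta_c/2})$. For large $N$, \eqref{eq:Mk} forces $\mathbb P(\Omega_k^c)\ge a_6$, and \eqref{eq:markov} gives the claim.
\end{proof}

\subsection{Theorem~\ref{thm:main} Is Sharp}

We use a degenerate model of a familiar kind (compare \cite{ggy}). Let $S=2$, $\alpha=1/2$, $\br^0=(0,0)$ and $\br^1=(1,0)$, and let every transition probability be $1/2$. Then $\bx^*=(1/2,1/2)$ is reachable and $\bu^*=(1/2,0)$.

Under any policy, $NX_1(t)$ is binomial with parameters $N$ and $1/2$ for $t\ge1$, and the reward is at most $\min\{X_1(t),1/2\}$. So both $V^*-V_{\pi^N}$ and the tracking error are $\Omega(1/\sqrt N)$.

Every deterministic trajectory is at $\bx^*$ from time $1$ on, so an effective rule must have $\pi(\bx^*)=\bu^*$. The last coordinate of $G^\pi(\bx)$ is then $\pi(\bx)_2$. It vanishes at $\bx^*$ and is at least $(1/2-x_1)^+$. Hence no rule has a bias that is differentiable at $\bx^*$.

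\section{Extension and Conclusion}\label{sec:extension}

\subsection{On Non-Communicating Arms and Weakly Coupled MDPs}

Reachability from all of $\Delta$ fails when $\pp$ has several recurrent classes, as it does when there are several types of arms. A restriction to states with prescribed class masses is suggested, without proof, in \cite{yan}. Our construction covers the following case.

\begin{cor}
Suppose that $\bx_{\rm init}$ is supported on the recurrent states of $\pp$. Suppose also that, within each recurrent class, it gives equal mass to the cyclic subclasses (which is automatic for an aperiodic class). Then the $N$-armed system never leaves $\Delta_*$, and Theorem~\ref{thm:main}(c) and Theorem~\ref{thm:rate} hold with $\Delta_*$ in place of $\Delta$.
\end{cor}

\begin{proof}
Both actions preserve each recurrent class and map each cyclic subclass into the next. Sum \eqref{eq:static} over the transient states. The mass of $\bx^*$ on them and the $(\bh^0,\bh^1)$-flow out of them are nonnegative and add up to zero, so both vanish. Summing \eqref{eq:static} over a recurrent class then shows that $\bx^*$ and $\bx_{\rm init}$ give it the same mass. By stationarity, $\bx^*$ splits that mass equally among the cyclic subclasses.

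Thus $\bx^*$, $\bx^*\pp$ and every $\bX(t)$ are supported on recurrent states and have the same mass on each cyclic subclass. Their differences lie in $E$, so $\bX(t)\in\Delta_*$ and $\bb\in E$. Hence $\bx^*\pp^t=\bx^*+\sum_{k<t}\bb\pp^k$ converges. Its limit is $\pp$-invariant and has the same class masses as $\bx^*$, so it is positive on $\Sp$. This is \eqref{eq:M}, which is all that the construction in Theorem~\ref{thm:main} uses. The proof of Theorem~\ref{thm:rate} involves only states in $\Delta_*$.
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:main} also hold, with different constants, for weakly coupled MDPs with finitely many actions, nonnegative costs, positive inequality budgets and a cost-free action. Let $\bu$ be the vector of state-action frequencies. In \eqref{eq:partial}, replace the linear rule $\bx\mapsto\alpha\bx$ by the rule that gives every other action the same small positive probability and uses the cost-free action otherwise. This rule is feasible, and its matrix $\pp$ dominates a positive multiple of each $\pp^a$, as Lemma~\ref{lem:reach} requires. The state equation in \eqref{eq:linear} is unchanged, and the control is still affine in $(\be,m)$. Rounding toward the cost-free action is feasible and has error $O(1/N)$. The proofs use nothing else about the constraints.

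\subsection{Conclusion}

Reachability guarantees a stationary rule with contractive dynamics and a Lipschitz bias. Maximum alignment can fail to have either property, and adjusting the aligned mass is enough to recover both. Two questions remain.

\subsubsection{The Size of the Constants}
Our contraction constant depends on a pole placement and on a chain of extensions. We do not bound it, or the number of affine pieces, polynomially in the model parameters.

\subsubsection{General Multichain Models}
We do not treat initial states with unequal masses on cyclic subclasses, or with transient mass that can enter several recurrent classes.

\begin{thebibliography}{99}\small
\bibitem{yan} C.~Yan. An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913, 2024.
\bibitem{whittle} P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.}, 25A, 1988.
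\bibitem{pt} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 24, 1999.
\bibitem{ggy} N.~Gast, B.~Gaujal and C.~Yan. Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. \emph{Math. Oper. Res.}, 2023.
\bibitem{hk} A.~Hordijk and L.~C.~M. Kallenberg. Constrained undiscounted stochastic dynamic programming. \emph{Math. Oper. Res.}, 9, 1984.
\bibitem{ww} R.~R. Weber and G.~Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 27, 1990.
\bibitem{verloop} I.~M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. \emph{Ann. Appl. Probab.}, 26, 2016.
\bibitem{ftva} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. arXiv:2306.00196, 2023.
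\bibitem{unichain} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. arXiv:2402.05689, 2024.
\bibitem{twoset} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882, 2024.
\bibitem{wcmdp} Y.~Hong, X.~Zhang, Q.~Xie, Y.~Chen and W.~Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132, 2026.
\bibitem{ga} D.~Goldsztajn and K.~Avrachenkov. Asymptotically optimal policies for weakly coupled Markov decision processes. arXiv:2406.04751, 2024.
\bibitem{gn} N.~Gast and D.~Narasimha. Model predictive control is almost optimal for restless bandits. \emph{COLT}, 2025. arXiv:2410.06307.
\bibitem{ls} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34, 1998.
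\bibitem{sontag} E.~D. Sontag. \emph{Mathematical Control Theory}, 2nd edition. Springer, 1998.
\bibitem{kg} S.~S. Keerthi and E.~G. Gilbert. Computation of minimum-time feedback control laws for discrete-time systems with state-control constraints. \emph{IEEE Trans. Automat. Control}, 32, 1987.
\bibitem{bmdp} A.~Bemporad, M.~Morari, V.~Dua and E.~N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica}, 38, 2002.
\bibitem{dgsw} T.~Damm, L.~Gr\"une, M.~Stieler and K.~Worthmann. An exponential turnpike theorem for dissipative discrete time optimal control problems. \emph{SIAM J. Control Optim.}, 52, 2014.
\bibitem{bov} G.~Bitsoris, S.~Olaru and M.~Vassilaki. The linear constrained control problem for discrete-time systems: Regulation on the boundaries. Book chapter, HAL hal-02908390.
\end{thebibliography}

\appendix

\section{Proof of the Extension Lemma}\label{app:extend}

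\begin{proof}[Proof of Lemma~\ref{lem:extend}]
For $\bx\in D'$ and an arbitrary vector $\hat\bu$, let $\Pi(\bx,\hat\bu)$ be the Euclidean projection of $\hat\bu$ onto the nonempty polytope $\{\bu:(\bx,\bu)\in Z\}$. The map $\Pi$ is PWA, by the following standard argument (compare \cite{bmdp}). The Karush--Kuhn--Tucker conditions characterize the projection. Once the active constraints are fixed, these conditions are linear in $\bx$, $\hat\bu$, $\bu$ and the multipliers. So the graph of $\Pi$ is a finite union of polyhedra. A single-valued map with a convex graph is affine. Hence $\Pi$ is affine on each of finitely many closed polyhedra that cover its domain, and it is therefore also continuous. In the same way, the Euclidean projection $p_D$ onto $D$ is PWA.

Define $\hat\bu(\bx):=\pi(p_D(\bx))$. If a value is prescribed at $\bx^\circ\notin D$, use instead
\[
\hat\bu(\bx):=\pi(p_D(\bx))+\frac{\norm{\bx-p_D(\bx)}}{\norm{\bx^\circ-p_D(\bx^\circ)}}\,\big(\bu^\circ-\pi(p_D(\bx^\circ))\big).
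\]
In both cases $\hat\bu$ is PWA and equals $\pi$ on $D$. The map $\bx\mapsto\Pi(\bx,\hat\bu(\bx))$ is PWA on $D'$ and has its graph in $Z$. It equals $\hat\bu(\bx)$ whenever $(\bx,\hat\bu(\bx))\in Z$. Thus it extends $\pi$ and, in the second case, takes the value $\bu^\circ$ at $\bx^\circ$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
By \eqref{eq:contract}, the $t$-th term of $G^\pi$ vanishes at $\bx^*$ and has Lipschitz constant at most $(1+L)K\lambda^t$. Summing over $t$ proves the first claim.

For the second claim, write
\[
\bX(t)-\Phi^t(\bX(0))=\sum_{k=1}^t\Big[\Phi^{t-k}(\bX(k))-\Phi^{t-k}\big(\Phi(\bX(k-1))\big)\Big].
\]
By \eqref{eq:noise} and \eqref{eq:contract}, the $k$-th term has norm at most $K\lambda^{t-k}\norm{\xi_k}$. Taking expectations gives $\E\norm{\bX(t)-\bx^\pi(t)}\le K\sigma_N/(1-\lambda)$.

The reward bound follows from the two inequalities
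\begin{align*}
|R(\bx,\bu)-R(\bx',\bu')|&\le r_{\max}\big(\norm{\bx-\bx'}+2\norm{\bu-\bu'}\big),\\
\norm{\bU(t)-\bu^\pi(t)}&\le L\norm{\bX(t)-\bx^\pi(t)}+S/N .
\end{align*}
Finally, $R(\bx^\pi(t),\bu^\pi(t))\to V^*$, so averaging over $t$ gives $|V^*-V_{\pi^N}|\le C_\pi\sigma_N$.
\end{proof}

\end{document}
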